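# FINITE DETERMINACY AND A MORSE LEMMA FOR CONVEX COMPOSITE NDO

Claude

*Autonomous unpublished manuscript*

The second order conditions of Ioffe and Burke use two derivatives of $f$ to test $F:=h\circ f$ for a local minimum, where $h$ is a finite valued convex function. We ask when the derivatives of $f$ at a point $z$ determine $F$ itself, up to a continuous change of variables. For $f$ of class $C^r$, $r\ge2$, and arbitrary $h$, we give a condition under which the derivatives of order at most $r$ do so. The condition is also necessary whenever $f(z)$ does not minimize $h$. This extends the theorem of Kuiper, Kuo, Bochnak and Łojasiewicz. We then consider nondegenerate stationary points that satisfy Burke's regularity condition. There a homeomorphism tangent to the identity transforms $F$ exactly into its value, plus its directional derivative, plus half the maximum of the Hessian forms of the Lagrangian. Neither uniqueness of the multiplier nor strict complementarity is required. The homeomorphism cannot in general be Lipschitz.

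*Key words*: Composite functions, second order conditions, Morse lemma, sufficiency of jets.

## 1. Introduction

We are concerned with the problem

$$\text{P:}\qquad \text{minimize } F(x):=h(f(x))\quad\text{over } x\in\mathbb R^n,$$

in which $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is at least twice continuously differentiable. Extending work of Ioffe [10], Burke [5] analyzed P by means of the Lagrangian $L(x,y^*):=\langle y^*,f(x)\rangle-h^*(y^*)$, the multiplier sets

$$M_{\eta\varepsilon}(x):=\{y^*\in\partial_\varepsilon h(f(x)):\|f'(x)^Ty^*\|\le\eta\},\qquad M(x):=M_{00}(x),$$

and the two cones

$$K(z):=\{d:\Delta F(z;td)\le0\text{ for some }t>0\},\qquad D(z):=\{d:F'(z;d)\le0\},$$

where $\Delta F(z;d):=h(f(z)+f'(z)d)-F(z)$. At a point with $M(z)\ne\emptyset$ set

$$q(d):=\tfrac12\max\{d^T\nabla^2_{xx}L(z,y^*)d:y^*\in M(z)\}.\tag{1.1}$$

Burke proved that $q\ge0$ on $\overline{K(z)}$ is necessary for a local minimum, and that $q>0$ on $D(z)\setminus\{0\}$ is sufficient. He called $F$ *regular* at $z$ when $\overline{K(z)}=D(z)$.

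For a smooth function the second derivative test is a consequence of the Morse lemma, which says that a nonsingular Hessian determines the function up to a change of variables. It is natural to ask whether a statement of this kind lies behind Burke's test. We show that one does. If $F$ is regular at $z$, and $q$ has no stationary point on $D(z)$ other than the origin, then

$$F(\Phi(d))=F(z)+F'(z;d)+q(d)\tag{1.2}$$

for a local homeomorphism $\Phi$ with $\Phi(d)=z+d+o(\|d\|)$. The expansion has no remainder, and it applies to saddle points as well as to minima.

We also treat the underlying question for every order $r\ge2$, with no regularity assumption: when do the derivatives of $f$ at $z$ of order at most $r$ determine $F$? We obtain a sufficient condition for every convex $h$, and prove it necessary unless $f(z)$ minimizes $h$. Under the same proviso, and with $F$ regular, it follows that the nondegeneracy hypothesis for (1.2) is exactly what is needed for (1.2) to persist under all higher order changes of $f$.

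When $h$ is the identity on $\mathbb R$, the determinacy question was answered by Kuiper [15] and Kuo [16], who proved sufficiency, and by Bochnak and Łojasiewicz [3], who proved necessity. Our condition is imposed on a horn shaped set, an idea taken from Kuo's work on zero sets [17].

Nonsmooth versions of the Morse lemma are known for generic maximum functions [18], for continuous selections of finitely many smooth functions [1, 14], and for $C^{1,1}$ functions [13]. Berkolaiko and Zelenko [2] compute the local homology of eigenvalue functions. When specialized to a finite maximum or to the largest eigenvalue, the nondegeneracy conditions of [2, 14] require a unique and strictly complementary multiplier. Here $M(z)$ can be any nonempty compact convex set, and $h$ need not be piecewise smooth or semialgebraic.

Section 2 collects first order facts. Section 3 contains the determinacy theorem and Section 4 the proof of (1.2). In Section 5 we examine the hypotheses.

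Norms are Euclidean, $B$ is the closed unit ball, and $N(d\mid C)$ is the normal cone to a convex set $C$ at $d$. Two functions $F$ and $G$ are *equivalent* at $z$ if $G=F\circ\Phi$ near $z$ for a homeomorphism $\Phi$ between neighborhoods of $z$ that fixes $z$. They are *tangentially equivalent* if $\Phi$ can be chosen with $\Phi(x)=x+o(\|x-z\|)$. Both are equivalence relations. In all proofs we take $z=0$ and $F(z)=0$.

## 2. First order theory and a sliding lemma

A finite function $G$ is *$\rho$-weakly convex* on a ball if $G+\frac\rho2\|\cdot\|^2$ is convex there, where $\rho>0$. We use the following standard facts [21].

In the interior of the ball, $G$ is locally Lipschitz and $G(x+d)=G(x)+G'(x;d)+o(\|d\|)$. The derivative $G'(x;\cdot)$ is the support function of the compact convex set $\partial G(x)$. The mapping $\partial G$ is upper semicontinuous, and

$$G(x')\ge G(x)+\langle v,x'-x\rangle-\tfrac\rho2\|x'-x\|^2\qquad(v\in\partial G(x)).\tag{2.1}$$

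A point $x$ is *stationary* if $0\in\partial G(x)$.

The composition of a Lipschitz, weakly convex function with a $C^2$ map is locally weakly convex. Its constant depends only on the two constants of the function and on bounds for the first two derivatives of the map. In particular $F$ is locally weakly convex, and

$$\partial F(x)=f'(x)^T\partial h(f(x)).\tag{2.2}$$

Let $W$ be continuous and $\rho$-weakly convex on a closed ball $U$, and let $0<\lambda<1/\rho$. The Moreau envelope

$$W_\lambda(w):=\min\{W(x)+\tfrac1{2\lambda}\|x-w\|^2:x\in U\}\tag{2.3}$$

has a unique minimizer $P(w)$. The map $P$ is Lipschitz, and $\nabla W_\lambda(w)=(w-P(w))/\lambda$.

Suppose that $\operatorname{dist}(0\mid\partial G(x))>\mu(x)>0$ on an open set $\Omega$, with $\mu$ continuous. Then there is a smooth vector field $V:\Omega\to B$ such that

$$\langle v,V(x)\rangle<-\mu(x)\qquad(x\in\Omega,\ v\in\partial G(x)).\tag{2.4}$$

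Indeed, separation gives a suitable vector at each point, upper semicontinuity shows that it serves nearby, and a partition of unity combines these vectors. Along the trajectories of $V$ the function $G$ decreases at rate at least $\mu$. Two functions that decrease along the same field can be matched as follows.

**Lemma 2.5.** *Let $V:\Omega\to B$ be smooth, and let $G_0,G_1$ be continuous on $\Omega$ and strictly decreasing along the trajectories of $V$. Let $\Omega_1$ be the set of $x$ whose trajectory contains a point $\Psi(x)$ with $G_0(\Psi(x))=G_1(x)$, and define $\Omega_0$ by interchanging $G_0$ and $G_1$.*

(1) *Both sets are open, and $\Psi:\Omega_1\to\Omega_0$ is a homeomorphism.*

(2) *Let $\mu>0$ and $\delta:=|G_0(x)-G_1(x)|/\mu$. If $x+\delta B\subset\Omega$ and $G_0$ decreases at rate at least $\mu$ in this ball, then $x\in\Omega_1$ and $\|\Psi(x)-x\|\le\delta$.*

**Proof.** Let $\varphi_t$ be the flow. For $x\in\Omega_1$ the time $\tau$ with $G_0(\varphi_\tau x)=G_1(x)$ is unique. For small $\epsilon>0$ the inequalities

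$$G_0(\varphi_{\tau+\epsilon}x)<G_1(x)<G_0(\varphi_{\tau-\epsilon}x)$$

persist when $x$ is slightly moved. Hence $\Omega_1$ is open and $\Psi$ is continuous. Interchanging the two functions produces the inverse of $\Psi$. In (2) the trajectory remains in $x+\delta B$ for $|t|\le\delta$, and the intermediate value theorem applies. □

## 3. Necessary and sufficient conditions for finite determinacy

Let $f$ be of class $C^r$ near $z$. Its *$r$-jet* is the list of its derivatives at $z$ of orders $0,\dots,r$. We say that $F$ is *$r$-determined* at $z$ if $h\circ\tilde f$ is equivalent to $F$ for every $C^r$ map $\tilde f$ with the same $r$-jet. The function $h$ is held fixed.

A change in $f$ moves the point at which $h$ is subdifferentiated. The relevant condition therefore involves more than $\partial F(x)$. It asks for a $c>0$ such that

$$\begin{gathered}\|f'(x)^Ty^*\|\ge c\|x-z\|^{r-1}\quad\text{whenever}\\ 0<\|x-z\|\le c,\qquad\|u-f(x)\|\le c\|x-z\|^r,\qquad y^*\in\partial h(u).\end{gathered}\tag{3.1}$$

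**Theorem 3.2.** *Let $h$ be finite and convex, and let $f$ be of class $C^r$ near $z$, with $r\ge2$.*

(1) *If (3.1) holds, then $h\circ\tilde f$ is tangentially equivalent to $F$ for every $C^r$ map $\tilde f$ with the same $r$-jet as $f$.*

(2) *If $0\notin\partial h(f(z))$ and $F$ is $r$-determined at $z$, then (3.1) holds.*

**Proof of (1).** Put $g:=\tilde f-f$, so that $g(x)=o(\|x\|^r)$ and $g'(x)=o(\|x\|^{r-1})$. Take a smooth partition of unity $\chi_j(x)=\chi(2^jx)$, $j\in\mathbb Z$, on $\mathbb R^n\setminus\{0\}$, with $\chi_j$ supported in

$$A_j:=\{x:2^{-j-1}\le\|x\|\le2^{-j+1}\}.$$

For $\sigma=\sum s_j\chi_j$ with all $s_j\in[0,1]$, set $F_\sigma:=h\circ(f+\sigma g)$. Since $\nabla\sigma(x)=O(1/\|x\|)$, we have $\sigma g=o(\|x\|^r)$ and $(\sigma g)'=o(\|x\|^{r-1})$ uniformly in $\sigma$. By (2.2), (3.1) and the local boundedness of $\partial h$,

$$\operatorname{dist}(0\mid\partial F_\sigma(x))\ge\tfrac c2\|x\|^{r-1}\tag{3.3}$$

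on a punctured neighborhood of $0$ that does not depend on $\sigma$.

Fix a large $j$ and a $\sigma$ with $s_j=0$. Put

$$G_s:=F_{\sigma+s\chi_j},\qquad\Omega:=\{x:2^{-j-2}<\|x\|<2^{-j+2}\},\qquad\mu:=\tfrac c4\,2^{-(j+2)(r-1)}.$$

By (3.3), each $G_s$ has a field satisfying (2.4) on a neighborhood of $\overline\Omega$. The mapping $(x,s)\mapsto\partial G_s(x)$ is upper semicontinuous and $\overline\Omega$ is compact, so the same field serves on $\overline\Omega$ for all nearby $s$. Hence $[0,1]$ has a finite subdivision in which consecutive functions $G_s,G_{s'}$ share a field.

These functions agree off $A_j$, and

$$|G_s-G_{s'}|\le|s-s'|\,\mu\,\epsilon_j2^{-j},$$

where $\epsilon_j\to0$ independently of $\sigma$. Once $\epsilon_j<1/4$, Lemma 2.5 matches $G_s$ with $G_{s'}$ by a homeomorphism of $\Omega$. It is the identity off $A_j$ and moves points by at most $|s-s'|\epsilon_j2^{-j}$. Composing these maps, we obtain a homeomorphism $\Psi_j$ that is the identity off $A_j$ and satisfies

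$$G_0\circ\Psi_j=G_1,\qquad\|\Psi_j(x)-x\|\le\epsilon_j2^{-j}.$$

For $i=0,1,2,3$, let $\sigma_i$ be the sum of those $\chi_j$ for which the remainder of $j$ modulo 3 is less than $i$. Fix $i\le2$. The annuli $A_j$ with $j\equiv i\pmod 3$ are disjoint. The maps $\Psi_j$ constructed for $\sigma=\sigma_i$ and large $j\equiv i$ therefore combine into a tangential equivalence between $F_{\sigma_i}$ and $F_{\sigma_{i+1}}$. Since $F_{\sigma_0}=F$ and $F_{\sigma_3}=h\circ\tilde f$, this proves (1). □

A homeomorphism need not preserve stationarity, so for part (2) we need a property that it does preserve. The following is a variant of the deformation definitions of metric critical point theory [12].

Call $x_0$ *inessential* for a continuous function $G$ if, for every small neighborhood $O$ of $x_0$, there is a continuous map $\zeta$ that is the identity off $O$ and satisfies

$$\zeta(O)\subset O,\qquad G\circ\zeta\le G,\qquad G(\zeta(x_0))<G(x_0).$$

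Otherwise $x_0$ is *essential*. This notion is invariant under local homeomorphisms.

An essential point of a weakly convex function is stationary. Indeed, at a nonstationary point one can take $\zeta(x)=x+s\beta(x)d$, with $d$ a descent direction, $\beta$ a bump function and $s>0$ small.

The next lemma produces essential points. A related use of the proximal map appears in [20].

**Lemma 3.4.** *Let $W$, $U$, $\lambda$ and $P$ be as in (2.3). Suppose that $P$ is differentiable at $w$ and that $x_0:=P(w)\in\operatorname{int}U$. Put $v:=(w-x_0)/\lambda$ and*

$$Z(x):=W(x)-W(x_0)-\langle v,x-x_0\rangle+\kappa\|x-x_0\|^2.$$

*If $\kappa>0$ is sufficiently small, then $x_0$ is essential for every continuous $G$ such that $G-G(x_0)$ has the same sign as $Z$ near $x_0$.*

**Proof.** Let $Y$ denote $Z$ without its last term, and let $H$ be the Hessian of $W_\lambda$ at $w$. Expanding the square in (2.3) gives

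$$\begin{aligned}\min_{x\in U}\{Y(x)+\tfrac1{2\lambda}\|x-x_0-d\|^2\}&=W_\lambda(w+d)-W_\lambda(w)-\langle v,d\rangle\\&=\tfrac12d^THd+o(\|d\|^2).\end{aligned}$$

The minimum is attained at $P(w+d)=x_0+(I-\lambda H)d+o(\|d\|)$. In particular,

$$Y(P(w+d))\le\tfrac12d^THd+o(\|d\|^2)\le Y(x_0+d).$$

Let $E$ be the sum of the negative eigenspaces of $H$, and let $\Pi$ be the orthogonal projection onto $E$. For each sufficiently small $\kappa>0$ there is then a $\delta>0$ such that:

(i) $Z(x)\ge0$ if $\|x-x_0\|\le\delta$ and $\Pi(x-x_0)=0$;

(ii) $Z(P(w+d))<0$ and $\langle P(w+d)-x_0,d\rangle>0$ if $d\in E$ and $0<\|d\|\le\delta$.

Decrease $\delta$ so that the signs of $G-G(x_0)$ and $Z$ agree on $x_0+\delta B$. Choose $\delta'\in(0,\delta]$ with $P(w+\delta'B)\subset x_0+\delta B$. By (ii) there is a neighborhood $O\subset x_0+\delta B$ of $x_0$ that contains no point $P(w+d)$ with $d\in E$ and $\|d\|=\delta'$.

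Suppose that $x_0$ is inessential, and let $\zeta$ correspond to $O$. On the ball $E\cap\delta'B$ consider the map

$$d\mapsto\Pi\big(\zeta(P(w+d))-x_0\big).$$

On the boundary it has positive inner product with $d$. By Brouwer's theorem it vanishes at some $d$; this is trivial if $E=\{0\}$.

The point $x:=\zeta(P(w+d))$ satisfies $G(x)\ge G(x_0)$ by (i). But $G(x)<G(x_0)$, by (ii) if $d\ne0$ and by the definition of $\zeta$ if $d=0$. This is a contradiction. □

**Proof of Theorem 3.2(2).** We follow the plan of [3]. Assuming that (3.1) fails, we construct two maps with the $r$-jet of $f$ whose compositions with $h$ are inequivalent.

Since $0\notin\partial h(f(0))$, there are a vector $e$ and an open ball $U_0$ about $f(0)$ such that $\langle y^*,e\rangle\ge1$ for all $u\in U_0$ and $y^*\in\partial h(u)$.

*The first map.* Put $\omega(x):=\|x\|^{2r}$. For $(a,b)\in\mathbb R^m\times\mathbb R^n$ let

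$$\hat f(x):=f(x)+\omega(x)\big(a+\langle b,x\rangle e\big).$$

Suppose that $x\ne0$ is stationary for $h\circ\hat f$, with $u:=\hat f(x)\in U_0$ and multiplier $y^*$. Solving $\hat f(x)=u$ and $\hat f'(x)^Ty^*=0$ for the parameters gives

$$b=-\frac{f'(x)^Ty^*+\langle y^*,u-f(x)\rangle\nabla\omega(x)/\omega(x)}{\omega(x)\langle y^*,e\rangle},\qquad a=\frac{u-f(x)}{\omega(x)}-\langle b,x\rangle e.$$

By Minty's theorem [19], the points $(u,y^*)$ of the graph of $\partial h$ are a Lipschitz function of $u+y^*\in\mathbb R^m$. Thus $(a,b)=T(x,u+y^*)$, where $T$ is a locally Lipschitz map from an open subset of $\mathbb R^{n+m}$ into $\mathbb R^{n+m}$.

By the area formula [7], almost every fiber of $T$ meets a given compact subset of its domain in a finite set. Hence almost every fiber is countable. Fix $(a,b)$ with a countable fiber. Then the values of $h\circ\hat f$ at its stationary points near $0$ form a countable set $S$.

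*The second map.* Since (3.1) fails, there are nonzero $x_k\to0$, points $u_k\in U_0$ and $y_k^*\in\partial h(u_k)$ with

$$u_k-f(x_k)=o(\|x_k\|^r),\qquad f'(x_k)^Ty_k^*=o(\|x_k\|^{r-1}).$$

We may assume that $\|x_{k+1}\|\le\|x_k\|/4$. Let $\beta$ be smooth, equal to 1 near $0$ and supported in $\frac12B$. The functions $\beta_k(x):=\beta((x-x_k)/\|x_k\|)$ then have disjoint supports. Put

$$g_k(x):=u_k-f(x_k)-\frac{\langle f'(x_k)^Ty_k^*,x-x_k\rangle}{\langle y_k^*,e\rangle}\,e,\qquad f_k:=f+g_k.$$

Then $f_k(x_k)=u_k$ and $f_k'(x_k)^Ty_k^*=0$. For $i\le r$, the derivatives of order $i$ of $\beta_kg_k$ are $o(\|x_k\|^{r-i})$.

Fix $k$, put $t_k:=h(u_k)$, and consider the convex function

$$\tau(u,t):=\inf\{s:h(u-se)\le t\}.$$

For $(u,t)$ near $(u_k,t_k)$, the convex function $s\mapsto h(u-se)$ decreases at rate at least 1 near $s=0$. So $\tau(u,t)$ is the unique small solution of $h(u-se)=t$. In particular $\tau$ is finite, and hence Lipschitz, near $(u_k,t_k)$, and $\tau(u_k,t_k)=0$. Moreover, for small $\gamma$,

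$$h(u+\gamma e)-t\quad\text{has the same sign as}\quad\tau(u,t)+\gamma.\tag{3.5}$$

The subgradient inequality for $y_k^*$ gives $\tau(u,t_k)\ge\langle y_k^*,u-u_k\rangle/\langle y_k^*,e\rangle$. Thus $y_k^*/\langle y_k^*,e\rangle$ is a subgradient of $\tau(\cdot,t_k)$ at $u_k$.

Let $U$ be a small closed ball about $x_k$ on which $\beta_k=1$, and set $W^t:=\tau(f_k(\cdot),t)$. For $t$ near $t_k$ these functions are weakly convex on $U$ with a common constant. They converge uniformly to $W^{t_k}$ as $t\to t_k$, and $0\in\partial W^{t_k}(x_k)$. For a fixed small $\lambda$, their proximal maps therefore satisfy $P^t(x_k)\to x_k$.

Choose $t\notin S$ close to $t_k$. By Rademacher's theorem, choose $w$ close to $x_k$ at which $P^t$ is differentiable. Finally choose $\kappa$ small, as in Lemma 3.4. With $\xi_k:=P^t(w)$ and $v:=(w-\xi_k)/\lambda$, the coefficients of

$$\gamma_k(x):=-W^t(\xi_k)-\langle v,x-\xi_k\rangle+\kappa\|x-\xi_k\|^2$$

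can be made as small as we wish. We arrange that $\xi_k\in\operatorname{int}U$ and that the $C^r$ norm of $\beta_k\gamma_k$ is at most $\|x_k\|^{r+1}$. By (3.5) and Lemma 3.4, $\xi_k$ is an essential point of $h\circ(f_k+\gamma_ke)$, with value $t\notin S$.

It follows that

$$\tilde f:=f+\sum_k\beta_k(g_k+\gamma_ke)$$

is of class $C^r$ and has the $r$-jet of $f$. The function $h\circ\tilde f$ has essential points $\xi_k\to0$ with values outside $S$. An equivalence with $h\circ\hat f$ would carry these to stationary points of $h\circ\hat f$ with the same values, which is impossible. So the two functions cannot both be equivalent to $F$. □

For $r=2$ the condition has two simpler forms. One of them uses the sets $M_{\eta\varepsilon}$.

**Proposition 3.6.** *The following conditions are equivalent:*

(1) *condition (3.1) holds with $r=2$;*

(2) *for some $c>0$, $\operatorname{dist}(0\mid\partial F(x))\ge c\|x-z\|$ for all $x$ near $z$;*

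(3) *for some $c>0$, $M_{\eta\varepsilon}(x)=\emptyset$ whenever $0<\|x-z\|\le c$, $\eta=c\|x-z\|$ and $\varepsilon=c\|x-z\|^2$.*

**Proof.** Taking $u=f(x)$ shows that (1) implies (2). If $\ell$ is a local Lipschitz constant for $h$, then $\partial h(u)\subset\partial_\varepsilon h(f(x))$ with $\varepsilon=2\ell\|u-f(x)\|$. Hence (3) implies (1).

Suppose that (3) fails. Then there are nonzero $x_k\to0$ and $y_k^*\in M_{\eta_k\varepsilon_k}(x_k)$ with $\eta_k=o(\|x_k\|)$ and $\varepsilon_k=o(\|x_k\|^2)$. The $y_k^*$ are bounded. So for some $\rho>0$ and all $x$ in a fixed closed ball about $0$,

$$F(x)\ge F(x_k)-\varepsilon_k-\eta_k\|x-x_k\|-\tfrac\rho2\|x-x_k\|^2.$$

A minimizer $x_k'$ of $F+\rho\|\cdot-x_k\|^2$ over this ball therefore satisfies $x_k'-x_k=o(\|x_k\|)$. Since $2\rho(x_k-x_k')\in\partial F(x_k')$, condition (2) fails. □

We call $z$ *nondegenerate* for a weakly convex function if that function satisfies condition (2).

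## 4. A Morse lemma for P

The method of Section 3 does not yield (1.2). For example, $F(x)=|x_2-x_1^2|+x_1^2$ differs from its model $|x_2|+x_1^2$ by terms of second order. What the two functions have in common is the approximate position of their level sets. Our first result shows that this is enough. Its proof uses nearest point maps in the manner of Federer's theory of sets of positive reach [8].

**Theorem 4.1.** *Let $F$ and $G$ be weakly convex near $z$, with $F(z)=G(z)$, and let $z$ be nondegenerate for both. Then $F$ and $G$ are tangentially equivalent if and only if*

$$\operatorname{dist}\big(x\mid\{G\le F(x)\}\big)+\operatorname{dist}\big(x\mid\{F\le G(x)\}\big)=o(\|x-z\|).\tag{4.2}$$

**Proof.** If $G=F\circ\Phi$, the points $\Phi^{-1}(x)$ and $\Phi(x)$ lie in the two sets in (4.2). This proves necessity. Similarly, (4.2) is unaffected when either function is replaced by a tangentially equivalent one.

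*Reduction to functions that are smooth off the origin.* Take a field $V$ satisfying (2.4) for $F$ on a punctured ball, with $\mu(x)=\frac c2\|x\|$. Let $\delta:=\sum\delta_j\chi_j$ and $\delta(0):=0$, with $\chi_j$ as in Section 3. Choose the constants $\delta_j>0$ so small that, near $0$,

$$\delta(x)\le\|x\|^3,\qquad\|\nabla\delta(x)\|\le\|x\|^2,\qquad\|\nabla^2\delta(x)\|\le\|x\|,$$

and

$$\langle v,V(x)\rangle<-\tfrac c2\|x\|\quad\text{whenever }v\in\partial F(x')\text{ and }\|x'-x\|\le\delta(x).$$

The last requirement can be met by upper semicontinuity and the compactness of each $A_j$. For a smooth probability density $\phi$ supported in $B$, put

$$\bar F(x):=\int F(x+\delta(x)\xi)\,\phi(\xi)\,d\xi.$$

This function is smooth off $0$. It is weakly convex near $0$, because the maps $x\mapsto x+\delta(x)\xi$ are uniformly bounded in $C^2$. If $\ell$ is a Lipschitz constant for $F$, then $|\bar F(x)-F(x)|\le\ell\|x\|^3$. Differentiation under the integral gives

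$$\langle\nabla\bar F(x),V(x)\rangle\le-\tfrac c2\|x\|+\ell\|x\|^2\le-\tfrac c4\|x\|$$

for small $x\ne0$. Thus $0$ is nondegenerate for $\bar F$. Lemma 2.5, applied in both directions, matches $F$ with $\bar F$ on punctured neighborhoods of $0$ with displacement $O(\|x\|^2)$. So the two are tangentially equivalent. We treat $G$ in the same way.

*Construction of the map.* We may now assume that, on a closed ball $U$ about $0$, both functions are $\rho$-weakly convex and smooth off $0$, with gradients of norm at least $c\|x\|$. Let $\nu_F$ and $\nu_G$ be the normalized gradients, and put $\kappa:=\min\{1/5,\ c/(4\rho)\}$.

If $x\neq0$ and $F(x')\le F(x)$, then (2.1) gives $\langle\nu_F(x),x'-x\rangle\le\rho\|x'-x\|^2/(2c\|x\|)$. Hence

$$\|x+s\nu_F(x)-x'\|^2\ge s^2+\tfrac12\|x'-x\|^2\quad\text{if }F(x')\le F(x),\ \ 0\le s\le2\kappa\|x\|.\tag{4.3}$$

The same holds for $G$.

For small $x\ne0$ put $w:=x+\kappa\|x\|\nu_F(x)$. Let $x'$ be a point of $U\cap\{G\le F(x)\}$ nearest to $w$, and set $s:=\|w-x'\|$. By (4.2), $s\le\kappa\|x\|+o(\|x\|)$, and so $\|x'\|\le2\|x\|$.

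By (4.2) again, there is an $x''$ with $F(x'')\le G(x')\le F(x)$ and $x''-x'=o(\|x\|)$. Now (4.3) gives

$$\big(\kappa\|x\|+o(\|x\|)\big)^2\ge\|w-x''\|^2\ge\kappa^2\|x\|^2+\tfrac12\|x''-x\|^2.$$

Therefore $x'=x+o(\|x\|)$ and $s=\kappa\|x\|+o(\|x\|)>0$. The optimality conditions for a nearest point now yield

$$G(x')=F(x),\qquad w=x'+s\nu_G(x'),\qquad0\le s\le2\kappa\|x'\|.$$

By (4.3) for $G$, any point with these three properties is the unique nearest point. The properties are preserved under limits. Hence $\Phi(x):=x'$, with $\Phi(0):=0$, is well defined and continuous near $0$. It satisfies

$$G\circ\Phi=F,\qquad\Phi(x)=x+o(\|x\|),\qquad\nu_G(\Phi(x))=\nu_F(x)+o(1).$$

*Injectivity.* Let $\Phi(x_1)=\Phi(x_2)=x'\ne0$, so that $F(x_1)=F(x_2)$. Write $\alpha_i:=\kappa\|x_i\|$, $\nu_i:=\nu_F(x_i)$ and $\nu:=\nu_G(x')$. Then

$$x_i+\alpha_i\nu_i=x'+s_i\nu\qquad(i=1,2).$$

We may assume that $\sigma:=s_1-s_2\ge0$. Put $R:=\|x_1-x_2\|$. Applying (4.3) at each of $x_1,x_2$, with the other as comparison point, gives

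$$\begin{aligned}\alpha_2^2+2\sigma\alpha_2\langle\nu_2,\nu\rangle+\sigma^2&\ge\alpha_1^2+\tfrac12R^2,\\\alpha_1^2-2\sigma\alpha_1\langle\nu_1,\nu\rangle+\sigma^2&\ge\alpha_2^2+\tfrac12R^2.\end{aligned}$$

The second inequality implies

$$\sigma\big(2\alpha_1\langle\nu_1,\nu\rangle-\sigma\big)\le\alpha_1^2-\alpha_2^2\le(\alpha_1+\alpha_2)\kappa R.$$

Both $2\alpha_1\langle\nu_1,\nu\rangle-\sigma$ and $\alpha_1+\alpha_2$ equal $2\kappa\|x'\|(1+o(1))$. So $\sigma\le2\kappa R$ when $x'$ is small.

Now add the two inequalities and use $\alpha_2\nu_2-\alpha_1\nu_1=x_1-x_2-\sigma\nu$. We obtain

$$R^2\le2\sigma\langle x_1-x_2,\nu\rangle\le4\kappa R^2.$$

Since $4\kappa<1$, this forces $R=0$. Thus $\Phi$ is injective near $0$. By invariance of domain it is a homeomorphism onto a neighborhood of $0$. □

We next express (4.2) through derivatives. Let $G$ be weakly convex near a stationary point $z$, and put $D:=\{d:G'(z;d)=0\}$. For the moment let $q:\mathbb R^n\to\mathbb R$ be any weakly convex function that is positively homogeneous of degree two.

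We say that $G$ has *second order part* $q$ if, for every $d\in D$ and every sequence $t_k\downarrow0$,

$$\liminf_k\ t_k^{-2}\big(G(z+t_kd_k)-G(z)\big)\ge q(d)\quad\text{for all }d_k\to d,\tag{4.4}$$

and the quotients converge to $q(d)$ for at least one sequence $d_k\to d$. Such a sequence is called a *recovery sequence*. In the language of [21], $G$ is twice epi-differentiable at $z$ for the subgradient $0$, with second epi-derivative $2q$ on $D$ and $+\infty$ elsewhere.

The following lemma is known in substance (see [21, Chapter 13]). We give a direct proof.

**Lemma 4.5.** *If $G$ has second order part $q$, then $z$ is nondegenerate for $G$ if and only if no nonzero $d\in D$ satisfies $0\in\partial q(d)+N(d\mid D)$.*

**Proof.** Let $\rho$ be a weak convexity constant for both $G$ and $q$. The inclusion is equivalent to

$$q(d')\ge q(d)-\tfrac\rho2\|d'-d\|^2\quad\text{for all }d'\in D.\tag{4.6}$$

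Suppose that $0$ is degenerate. Then there are $t_k\downarrow0$, unit vectors $d_k\to d$, and $v_k\in\partial G(t_kd_k)$ with $v_k=o(t_k)$. Apply (2.1) at $x=t_kd_k$. With $x'=0$ it gives $G(t_kd_k)\le O(t_k^2)$, so $d\in D$. With $x'=t_kd_k'$, where $d_k'$ is a recovery sequence for $d'$, it gives (4.6) after division by $t_k^2$.

Conversely, let (4.6) hold for a unit vector $d\in D$. Take $t_k\downarrow0$, and let $d_k$ minimize $t_k^{-2}G(t_k\,\cdot)+\rho\|\cdot-d\|^2$ over $d+\frac12B$. Comparison with a recovery sequence for $d$ shows that every cluster point $d'$ lies in $D$ and satisfies $q(d')+\rho\|d'-d\|^2\le q(d)$. By (4.6), $d_k\to d$. Hence $2\rho t_k(d-d_k)\in\partial G(t_kd_k)$ for large $k$. This subgradient is $o(t_k)$, so $0$ is degenerate. □

We can now classify these points completely under tangential equivalence.

**Theorem 4.7.** *Let $F$ and $G$ be weakly convex near $z$, with $F(z)=G(z)$. Suppose that $z$ is a nondegenerate stationary point of $F$, at which $F$ has second order part $q$. Then $G$ is tangentially equivalent to $F$ if and only if $G'(z;\cdot)=F'(z;\cdot)$ and $G$ has second order part $q$.*

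**Proof.** A tangential equivalence, and likewise its inverse, sends a sequence $t_kd_k$ with $d_k\to d$ to a sequence $t_kd_k'$ with $d_k'\to d$. It therefore preserves directional derivatives and second order parts.

For the converse, Lemma 4.5 shows that $0$ is nondegenerate for $G$, so we need only verify (4.2). By symmetry and compactness it suffices to prove the following. Given $t_k\downarrow0$, unit vectors $d_k\to d$ and $\epsilon\in(0,1)$, there are $d_k'$ with

$$\|d_k'-d\|\le\epsilon,\qquad G(t_kd_k')\le F(t_kd_k)$$

for all large $k$.

If $d\notin D$, take $d_k':=(1-\epsilon)d$. Then

$$t_k^{-1}G(t_kd_k')\to(1-\epsilon)F'(0;d)<F'(0;d)=\lim t_k^{-1}F(t_kd_k).$$

If $d\in D$, Lemma 4.5 shows that $d$ is not a local minimizer of $q$ on $D$. Choose $d'\in D$ with $\|d'-d\|<\epsilon$ and $q(d')<q(d)$, and let $d_k'$ be a recovery sequence for $G$ at $d'$. Then

$$t_k^{-2}G(t_kd_k')\to q(d')<q(d)\le\liminf t_k^{-2}F(t_kd_k).\qquad\square$$

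We return to P and to the function $q$ of (1.1), and state the normal form theorem.

**Theorem 4.8.** *Let $h$ be finite and convex and let $f$ be of class $C^2$ near $z$. Suppose that $M(z)\ne\emptyset$ and $\overline{K(z)}=D(z)$. Consider the following statements.*

(a) *There is no nonzero $d\in D(z)$ for which some $y^*\in M(z)$ attaining the maximum in (1.1) satisfies*

$$-\nabla^2_{xx}L(z,y^*)d\in N(d\mid D(z)).$$

(b) *The equivalent conditions of Proposition 3.6 hold.*

(c) *For every $C^2$ map $\tilde f$ with the same 2-jet as $f$, and in particular for $f$ itself, there is a homeomorphism $\Phi$ from a neighborhood of $0$ onto a neighborhood of $z$ such that $\Phi(d)=z+d+o(\|d\|)$ and*

$$h(\tilde f(\Phi(d)))=F(z)+F'(z;d)+\tfrac12\max\{d^T\nabla^2_{xx}L(z,y^*)d:y^*\in M(z)\}.$$

(d) *$F$ is 2-determined at $z$.*

*Then* (a) $\Leftrightarrow$ (b) $\Rightarrow$ (c) $\Rightarrow$ (d). *If $0\notin\partial h(f(z))$, all four statements are equivalent.*

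**Proof.** We first show that $F$ has second order part $q$. This is the usual computation under polyhedricity (compare [4, 6, 11]). Write $A:=f'(0)$ and $Q(d):=\frac12f''(0)(d,d)$.

For $y^*\in M(0)$ we have

$$F(x)\ge\langle y^*,f(x)-f(0)\rangle=\langle y^*,Q(x)\rangle+o(\|x\|^2),$$

uniformly in $y^*$. This gives (4.4).

Next let $d\in K(0)$, with $h(f(0)+t_0Ad)\le0$ and $t_0>0$. Let $w\in\mathbb R^n$, and put $b:=Aw+Q(d)$ and $\theta:=t/t_0$. By convexity, as $t\downarrow0$,

$$\begin{aligned}F(td+t^2w)&=h(f(0)+tAd+t^2b)+o(t^2)\\&\le\theta\,h(f(0)+t_0Ad)+(1-\theta)\,h\Big(f(0)+\frac{t^2}{1-\theta}\,b\Big)+o(t^2)\\&\le t^2h'(f(0);b)+o(t^2).\end{aligned}$$

Since $\partial h(f(0))$ is compact and convex, the minimax theorem gives

$$\inf_w h'(f(0);Aw+Q(d))=\max_{y^*\in\partial h(f(0))}\ \inf_w\ \langle y^*,Aw+Q(d)\rangle=q(d).$$

The function $q$ is continuous and $K(0)$ is dense in $D(0)$. A diagonal argument therefore provides a recovery sequence for every $d\in D(0)$ and every $t_k\downarrow0$.

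The function $q$ is the composition of the support function of $M(0)$ with $Q$. So it is weakly convex, and by (2.2) the set $\partial q(d)$ consists of the vectors $\nabla^2_{xx}L(0,y^*)d$ for which $y^*$ attains the maximum in (1.1). Lemma 4.5 now shows that (a) and (b) are equivalent.

The model $G(d):=F'(0;d)+q(d)$ is weakly convex, and its directional derivative at $0$ is $F'(0;\cdot)$. It has second order part $q$, because $F'(0;\cdot)$ is nonnegative and vanishes on $D(0)$. Under (b), Theorem 4.7 shows that $G$ is tangentially equivalent to $F$.

The sets $K(0)$, $D(0)$, $M(0)$ and the model $G$ depend only on the 2-jet of $f$. The same argument therefore applies to each $\tilde f$, and (a) implies (c). Clearly (c) implies (d). The last assertion follows from Theorem 3.2(2) and Proposition 3.6. □

## 5. The regularity and nondegeneracy conditions

Since $D(z)$ is a cone, every vector of $N(d\mid D(z))$ is orthogonal to $d$. So a direction violating condition (a) of Theorem 4.8 has $q(d)=0$. In particular, (a) holds under Burke's sufficient condition.

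If $M(z)$ is a single point and $D(z)$ is a subspace, (a) says that the Hessian of the Lagrangian is nonsingular on that subspace. This is the situation of [14] for a finite maximum.

Regularity holds whenever $h$ is polyhedral, which is the main case treated by Fletcher [9]. It also holds whenever $h$ is sublinear and $f(z)=0$. In both cases $\Delta F(z;td)=tF'(z;d)$ for small $t>0$. The second case covers Shapiro's $C^2$-decomposable functions [22]. These include the largest eigenvalue of a smooth symmetric matrix function, after reduction to the top eigenspace.

**Example 5.1** (a saddle with many multipliers). Let $h$ be the maximum of the coordinates, and let

$$f(x)=(x_1^2-2x_2^2,\ x_2^2-2x_1^2).$$

Then $M(0)$ is a segment, $D(0)=\mathbb R^2$ and $q=F$. At a nonzero root of $q$ only one component is active, and its gradient does not vanish. Thus (a) holds, and every higher order perturbation of $f$ has the normal form $q$. The set $\{q<0\}$ has four components, so this saddle is not equivalent to any quadratic form.

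**Example 5.2** ($\Phi$ cannot always be Lipschitz). Let $F(x)=\max\{x_2,-x_2,x_1^2\}$. Theorem 4.8 applies and gives the normal form $|d_2|+d_1^2$. This function has pointwise Lipschitz constant at least 1 everywhere. At $(t,0)$ with $t\ne0$, the function $F$ is smooth and its gradient has norm $2|t|$. If $\Phi$ in (1.2) were Lipschitz with constant $\ell$, we would have $1\le2\ell|t|$ for all small $t\ne0$, which is absurd.

**Example 5.3** (regularity cannot be omitted). Let $h(u)=u_1+u_2^2$ and $f(x)=(-x^2/2,\ x)$ on $\mathbb R$. Then $F(x)=x^2/2$, while

$$q(d)=-d^2/2,\qquad D(0)=\mathbb R,\qquad K(0)=\{0\}.$$

Statements (a), (b) and (d) of Theorem 4.8 hold, but (1.2) is false. Here $0\notin\partial h(f(0))$. So this condition does not by itself imply regularity, and the last sentence of [5, Proposition 5.1] needs a further hypothesis. We have not used that assertion.

Without regularity, Theorem 4.7 still applies. At a nondegenerate stationary point, (1.2) holds precisely when the function (1.1) is a second order part of $F$.

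**Example 5.4** (for $r=3$, condition (3.1) is not a condition on $\partial F$). Let $h$ be the maximum of the coordinates, and put

$$f_1(x)=x_1^2x_2+x_2^3,\qquad f_2(x)=f_1(x)-x_2^2.$$

Then $F=f_1$ is a polynomial with $\|\nabla F(x)\|\ge\|x\|^2$. This is the classical condition for $r=3$.

Now take $x=(t,t^2)$, $u=(f_1(x),f_1(x))$ and $y^*=(\frac12,\frac12)\in\partial h(u)$. Then

$$\|u-f(x)\|=t^4,\qquad f'(x)^Ty^*=(2t^3,3t^4).$$

Thus (3.1) fails, and by Theorem 3.2 the composite function is not 3-determined. Proposition 3.6 shows that this cannot happen for $r=2$.

Finally, the hypothesis $0\notin\partial h(f(z))$ cannot be removed from Theorem 3.2(2). Take $h(u)=|u|$ and $f(x)=x_1$ on $\mathbb R^2$. The inverse function theorem shows that $F$ is $r$-determined for every $r\ge2$. Yet the origin is not an isolated stationary point, so (3.1) fails. The hypothesis fails only when $f(z)$ minimizes $h$, in which case $z$ is a global solution of P. For such points we have proved only the sufficiency of (3.1).
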